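# Random K-Satisfiability in a Transverse Field at Large K: a Glass Transition at Half the Clustering Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ground state of random $K$-SAT with $\gamma$ clauses per variable in a transverse field $\Gamma$, for large fixed $K$, without replica or static approximations. We prove that an arbitrarily weak field produces a first-order transition at $\gamma=(2^K/K)(\frac12\ln K+O(\ln\ln K))$, asymptotically half of the classical clustering threshold. There the density of spins that can be flipped without violating a new clause jumps, and the ground state condenses on small, well separated clusters. The transition persists up to $\Gamma=(1-\varepsilon)\ln K/K$. We also compute the large-$K$ limit of the ground state energy at $\gamma=c\,2^K/K$. We locate a second first-order line, across which the transverse magnetization jumps and near which the gap becomes exponentially small. As $K\to\infty$ this line starts at the critical point $c=27/8$, $K\Gamma=e^{3/2}$, and passes over the satisfiability threshold at $\Gamma=2\ln 2$. The proofs do not cover $K=3$.

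## I. INTRODUCTION

No efficient algorithm, classical or quantum, is known for NP-complete problems, and general-purpose heuristics are usually compared on random instances. The quantum adiabatic algorithm [1,2] follows the ground state of

$$2V-\Gamma X,\qquad X=\sum_{i=1}^N\hat\sigma_i^x, \tag{1}$$

while $\Gamma$ is lowered to zero. For $K$-SAT the operator $V$ is diagonal and counts violated clauses. The evolution must be slow wherever the gap is small. One therefore wants the phase diagram of (1) in the plane of the field $\Gamma$ and the clause density $\gamma$.

Knysh and Smelyanskiy [3] took up this problem for $K=3$. Within the replica-symmetric and static approximations they found a first-order line $\gamma_c(\Gamma)=\gamma_c(0)+C\Gamma$ issuing from the satisfiability threshold. They concluded that a weak field acts much like a low temperature. A refined calculation of the same type [4] later indicated that any $\Gamma>0$ rounds this transition into a crossover. To our knowledge there has been no rigorous result on whether the model has a first-order transition at weak field, or where.

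We answer both questions for large $K$. Put

$$c=K\gamma/2^K,\qquad g=K\Gamma/2,\qquad L=\ln K. \tag{2}$$

In these units classical solutions cluster at $c\sim L$ and disappear at $c\sim K\ln2$.

Our main result (Theorem 3) is that a first-order transition survives down to $\Gamma=0^+$, at neither of these densities. For $K\ge K_0(\varepsilon)$ and every $0<g\le(1-\varepsilon)L/2$, it occurs at a density

$$\tfrac12L-\ln L\le c_*\le\tfrac12L+4\ln L .$$

The order parameter is the fraction of spins that can be flipped without violating a new clause. It jumps from at most $16L/\sqrt K$ to at least $L^{-6}$. Beyond this window, at least up to $c=L^2$, the ground state lives on separated clusters of relative diameter at most $70L^7/K$.

The factor $1/2$ has a simple origin. At a typical solution a fraction $e^{-c}$ of the spins can flip, and this is the transverse magnetization of a state spread over typical solutions. Rare solutions have far more flippable spins, but only about $N/K$ of them can be flipped together. A state confined in this way has magnetization $K^{-1/2}$, up to logarithms. The two values cross at $c\approx\frac12\ln K$.

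We also determine the ground state energy (Theorem 1). For fixed $c$ and $g$, its limit as $K\to\infty$, in units of $2N/K$, is

$$f(c,g)=\min_{0\le z\le1}\left[cz^2-g\,e^{-c(1-z)^2}\right]. \tag{3}$$

Finally, we locate a jump of the transverse magnetization as a function of $\Gamma$ (Theorem 2). It is present at large finite $K$, for densities from any fixed $c>27/8$ up to any fixed multiple of the satisfiability threshold.

Section II defines the model, and Sec. III reviews earlier work. Section IV derives the energy and the field-driven transition. Section V treats weak fields, and Sec. VI concludes. Two moment computations are deferred to the Appendix.

## II. K-SAT PROBLEM

An assignment is a vertex $s$ of the cube $\{\pm1\}^N$. We write $s^i$ for $s$ with spin $i$ flipped, and $d$ for Hamming distance. A clause $C$ consists of $K$ indices $i_j$ and $K$ signs $J_j$, all independent and uniform. Put $u_j=J_js_{i_j}$. The positions with $u_j=-1$ are the true literals, and $C$ is violated if there are none. The formula has a Poisson number of independent clauses, with mean $\gamma N$. Its restrictions to disjoint classes of possible clauses are therefore independent.

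A clause *blocks* spin $i$ at $s$ if it is satisfied by $s$ and violated by $s^i$. Such a clause is called *critical* at $s$, and it blocks only one spin there. A spin that is not blocked is *free*. Let $U(s)$ be the set of free spins, and put

$$R(s)=|U(s)|,\qquad \rho(s)=R(s)/N,\qquad v(s)=KV(s)/N,\qquad \delta=10L/K .$$

Throughout, $K$ is sufficiently large, and $N\to\infty$ with $K,c,g$ fixed. In the proofs the symbols $o,O,\Omega$ refer to this limit, and "w.h.p." means with probability tending to one. Quantities that vanish as $K\to\infty$ are written $o_K(1)$.

For fixed $s$, the clauses blocking different spins form disjoint classes of mean size $c+o(1)$. Hence

$$R(s)\sim\mathrm{Bin}\big(N,e^{-c}+o(1)\big). \tag{4}$$

The expected number of clauses with a repeated index is $O(1)$. Every other critical clause has exactly one true literal. The clauses with exactly one true literal have mean number $cN$ and independent uniform indices.

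We use two standard properties of sparse random formulas. W.h.p. only $o(N)$ clauses share two spins with another clause, and the sum of the squared degrees of the spins is $O(N)$. By Cauchy–Schwarz, any $n$ spins then meet $O(\sqrt{nN})$ clauses. So for all $s,s'$,

$$|v(s)-v(s')|+|\rho(s)-\rho(s')|=O\big(\sqrt{d(s,s')/N}\big). \tag{5}$$

We work with $K/2$ times the operator (1),

$$H=KV-gX .$$

Its lowest eigenvalue is $E_0$. For $g>0$ its normalized ground state $\psi$ is unique and positive. The *weight* of a set $S$ of assignments is $\sum_{s\in S}\psi(s)^2$. We write $E(S)$ for the least energy of a unit vector supported on $S$, with $E(\emptyset)=\infty$.

The observable $R$ is a sum of local terms, and we couple it to an auxiliary field $\mu$. One added clause changes $V$ and $R$ by at most one. The lowest eigenvalue of $H-\mu R$ thus has variance $O(N)$, by the Poincaré inequality for Poisson processes. Its mean divided by $N$ is locally Lipschitz in $(c,g,\mu)$, uniformly in $N$.

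Fix any sequence $N\to\infty$ along which this normalized mean converges for all parameters. Call the limit $e(c,g,\mu)$, and put $e(c,g)=e(c,g,0)$. **All results hold along every such sequence**, so uniqueness of the limit is not needed. The function $e$ is concave in $(g,\mu)$. The transverse magnetization is $-\partial_ge$, and the density of free spins is $-\partial_\mu e$. By a first-order transition we mean a jump of one of these derivatives.

## III. REVIEW OF EARLIER RESULTS

The classical satisfiability threshold is $c\sim K\ln2$ [5], and it is known exactly for large $K$ [6]. The cavity method puts the clustering threshold at $c\sim L$ [7], and shattering above this density was proved in [8]. Below it, solutions can be found efficiently [9] and even sampled [10]. Thus $c\sim L/2$ lies well inside the classically easy region.

For dilute quantum models the evidence is mostly numerical or based on the cavity method. First-order transitions were found in XORSAT [11] and Exact Cover [12]; see the review [13]. Foini, Semerjian and Zamponi showed in a random subcube model that a weak field selects the largest clusters. They also found that quantum fluctuations can favor glass formation in a lattice model [14]. Related effects occur in graph coloring [15] and in learning problems [16]. Theorem 3 proves an effect of this kind for $K$-SAT itself, below the classical clustering threshold.

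The closest rigorous results concern Gaussian models. Goldschmidt's solution of the quantum random energy model [17] was proved by Manai and Warzel [18]. Kouraich, Manai and Warzel [19] showed that the free energy of the quantum $p$-spin glass converges to it as $p\to\infty$. Case (ii) of Theorem 2 is a dilute counterpart, with a singularity at finite $K$. The critical point and the weak-field transition have no analogue in the random energy model.

Several tools are borrowed. Reduction to shells of a macroscopic parameter appears, as an approximation, in [20]. The balanced and symmetrized weights in Sec. IV B follow [5] and [21], and the use of planting follows [8]. Lemma 5 adapts the counting of separated chains in [19]. The square-root bound for Hamming balls goes back to [22]. Competition between a typical degree and the square root of an exceptional degree is familiar from random subgraphs of the cube [23].

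## IV. QUANTUM K-SAT

### A. Localization

For $v\ge\min_sv(s)$, let $N\lambda(v)$ be the largest adjacency eigenvalue of the subgraph of the cube induced by $\{s:v(s)\le v\}$. Put

$$\Phi_g(v)=v-g\lambda(v).$$

**Lemma 1.** *W.h.p. the following statements hold, uniformly for $g$ in a bounded subset of $(0,\infty)$.*

*(a) If $S\subset S_1\cup\dots\cup S_k$ and $S_j^+$ is the $\sqrt N$-neighborhood of $S_j$, then $E(S)\ge\min_jE(S\cap S_j^+)-gk/2$.*

*(b) $E_0\le N\Phi_g(v)$ for every $v$, and $E(S)\ge N\min_{s\in S}\Phi_g(v(s))-o(N)$ for every $S$.*

*(c) Let $y$ be $v$ or $\rho$. Fix $\kappa>0$ and intervals $I'\subset I$, with $I'$ at positive distance from $\mathbb R\setminus I$. If $E(\{y\in I\})\ge E_0+\kappa N$, then $\{y\in I'\}$ has weight $e^{-\Omega(N)}$.*

*Proof.* (a) For $s\in S$, the vector with components $(1-d(s,S_j)/\sqrt N)_+$ has length at least one. Let $(\chi_j(s))_j$ be its normalization. For neighbors in $S$ we have $\sum_j(\chi_j(s)-\chi_j(s^i))^2\le k/N$. For a real unit vector $\phi$ on $S$, the IMS identity [24] gives

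$$\sum_j\langle\chi_j\phi,H\chi_j\phi\rangle-\langle\phi,H\phi\rangle=\frac g2\sum_{s,i}\phi(s)\phi(s^i)\sum_j\big(\chi_j(s)-\chi_j(s^i)\big)^2\le\frac{gk}2 .$$

(b) For the first claim, use the top eigenvector of the subgraph as a trial state. For the second, apply (a) to the $O(1)$ slabs $j\eta\le v<(j+1)\eta$. By (5), $v$ varies by at most $2\eta$ on $S\cap S_j^+$. If $v'$ is its maximum there, then $E(S\cap S_j^+)\ge N(\Phi_g(v')-2\eta)$. Let $\eta\to0$.

(c) Let $\psi_n$ be the restriction of $\psi$ to the points at distance more than $n$ from $\{y\notin I\}$. The eigenvalue equation gives, for $n\ge1$,

$$\kappa N\|\psi_n\|^2\le\langle\psi_n,(H-E_0)\psi_n\rangle=g\langle\psi_n,X(\psi_{n-1}-\psi_n)\rangle\le gN\|\psi_n\|\,\|\psi_{n-1}-\psi_n\| .$$

Hence $\|\psi_{n-1}\|^2\ge(1+\kappa^2/g^2)\|\psi_n\|^2$. By (5), the set $\{y\in I'\}$ is at distance $\Omega(N)$ from $\{y\notin I\}$. ∎

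### B. Two Trial States

**Proposition 2.** *Let $g\ge0$. If $c\le K^2$, $0\le z\le1$ and $c(1-z^2)^2\le K/4$, then*

$$e(c,g)\le cz^2-(1-1/L)\,g\,e^{-c(1-z)^2}. \tag{6}$$

*If $c\le K/100$, then*

$$e(c,g)\le-\frac g{100(c+1)\sqrt K}. \tag{7}$$

*Proof.* Let $w(C,s)\ge0$ have mean one over $C$ for every $s$. Put $W(s)=\prod_Cw(C,s)$, with the product over the formula, and $Z=2^{-N}\sum_sW(s)$. Then $\mathbb EZ=1$. The Appendix shows that $\mathbb EZ^2=O(1)$ for both choices of $w$ below. Since $E_0$ has variance $O(N)$, Cauchy–Schwarz gives

$$\mathbb EE_0=\mathbb E[ZE_0]+O(\sqrt N). \tag{8}$$

*The extended state.* For $A\subset\{1,\dots,K\}$ write $u_A=\prod_{j\in A}u_j$, and take

$$w=1-\tau\sum_{|A|\ge2}u_A,\qquad \tau=\frac{1-z^2}{2^K-K-1}. \tag{9}$$

Then $w=z^2$ for a violated clause, and $w=1+\tau(1+\sum_ju_j)$ otherwise. When $Z>0$, use the trial state $\sqrt{W/(2^NZ)}$. By symmetry, for any fixed $s$,

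$$\mathbb E[ZE_0]\le K\,\mathbb E[W(s)V(s)]-gN\,\mathbb E\sqrt{W(s)W(s^1)} .$$

The first term equals $cz^2N$. The last expectation equals

$$\exp\Big[-\frac{\gamma N}2\,\mathbb E_C\Big(\sqrt{w(C,s)}-\sqrt{w(C,s^1)}\Big)^2\Big].$$

The mean number of clauses containing spin 1 once is $c2^K+o(1)$, and more than once is $o(1)$. A fraction $2^{1-K}$ of the former are violated at $s$ or at $s^1$. For these the square is at most $(1-z)^2+2K\tau$, and for the others it is at most $4\tau^2$. The exponent is therefore at least $-c(1-z)^2-5cK2^{-K}-o(1)$. With (8) this proves (6).

*The confined state.* Fix a set $F$ of $\varphi N$ spins, where $\varphi=1/(100(c+1))$; rounding is immaterial. For a given clause let $\beta(u)=1$ if there is no true literal, or if there is exactly one and its spin lies in $F$. Otherwise let $\beta(u)=0$. Take

$$w=\frac{1-\beta(u)-\beta(-u)}{1-2\bar\beta}, \tag{10}$$

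where $\bar\beta$ is the average of $\beta$ over the signs. Note that $0\le w\le2$. The law of the formula weighted by $Z$ is obtained by choosing a uniform assignment $x$ and multiplying the Poisson intensity of each clause $C$ by $w(C,x)$.

Let $T(C)$ be the set of spins that give $C$ a true literal at $x$. It is never empty. If $C$ has distinct indices and $T(C)\subset F$, then $|T(C)|\ge2$. Let $\mathcal I$ be the family of sets $D\subset F$ that contain no $T(C)$. This family is closed under taking subsets, and flipping any $D\in\mathcal I$ in $x$ gives a solution $x^D$.

Put the probability measure $\nu(D)\propto K^{-|D|}$ on $\mathcal I$, and give $x^D$ the amplitude $\sqrt{\nu(D)}$. In this state $\langle V\rangle=0$ and $\langle X\rangle=2\sqrt K\,\mathbb E_\nu|D|$. For $i\in F$ and $T\subset F$ we have

$$\nu(i\in D)=\frac{\nu(D\cup\{i\}\in\mathcal I)}{K+1},\qquad \nu(T\subset D)\le K^{-|T|}.$$

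A union bound gives

$$(K+1)\,\mathbb E_\nu|D|\ge\varphi N-\sum_{C:\,T(C)\subset F}|T(C)|\,K^{1-|T(C)|}.$$

Up to $O(1)$, the mean of the last sum is at most

$$2\gamma N2^{-K}\sum_{j\ge2}\binom Kj\varphi^jjK^{1-j}=2c\varphi N\big[(1+\varphi/K)^{K-1}-1\big]\le\frac{\varphi N}{25}.$$

So the mean of $\langle X\rangle$ is at least $\varphi N/\sqrt K$, and (8) gives (7). ∎

### C. Bound on the Kinetic Energy

For the matching bound we show that a large eigenvalue forces walks to move away from their past. Such walks keep meeting new clauses, which a first-moment estimate can exploit.

**Proposition 3.** *Fix $0<z\le1$. W.h.p. the following holds for every subgraph $G$ of the cube, induced or not. If all vertices of $G$ satisfy $v(s)\le cz^2$, all degrees are at most $rN$, and the largest eigenvalue is $mN>0$, then*

$$\ln m\le-c(1-z)^2+\frac c{z^2}\Big(\frac{8\sqrt{r\delta}}m+\frac3K\Big)+\frac2K. \tag{11}$$

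*Proof.* Put $a=(1-z)/z$, $\theta=aK/N$ and $n=KN$.

*Step 1: first moment.* Let $\omega=(s_0,\dots,s_n)$ be a walk on the cube. Let $T_C$ be the number of times $1\le t\le n$ at which $s_t$ violates $C$, and put

$$\mathcal A(\omega)=\gamma N\,\mathbb E_C\big(1-e^{-\theta T_C}\big).$$

Since the clauses form a Poisson process, $\mathbb E\exp(-\theta\sum_{t=1}^nV(s_t))=e^{-\mathcal A(\omega)}$. There are $2^NN^n$ walks, so Markov's inequality gives, w.h.p.,

$$\sum_\omega\exp\Big(\mathcal A(\omega)-\theta\sum_{t=1}^nV(s_t)\Big)\le e^NN^n. \tag{12}$$

This is the only property of the formula that we use.

Pass to a component of $G$ with eigenvalue $mN$ and positive unit eigenvector $\phi$. Consider its maximal-entropy chain [25],

$$P(s,s')=\frac{\phi(s')}{mN\phi(s)}\qquad\text{for edges }ss'\text{ of }G,$$

started from its stationary law $\phi^2$. Write $\mathsf E$ for expectation over this chain. A walk in the component has probability $\phi(s_0)\phi(s_n)(mN)^{-n}\le(mN)^{-n}$. So (12) and Jensen's inequality give

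$$\ln m\le\frac1K+acz^2-\frac{\mathsf E\mathcal A}n. \tag{13}$$

Let $I$ consist of $K$ independent uniform indices. Let $T(t)$ be the number of times $1\le t'<t$ at which $s_{t'}$ agrees with $s_t$ on $I$. Expanding $1-e^{-\theta T_C}$ as a telescoping sum over the times of violation gives

$$\mathcal A(\omega)=\gamma N2^{-K}(1-e^{-\theta})\sum_{t=1}^n\mathbb E_Ie^{-\theta T(t)}=(ca+o(1))\sum_{t=1}^n\mathbb E_Ie^{-\theta T(t)}. \tag{14}$$

*Step 2: the chain escapes from its past.* Put $b(s)=(\delta N\sum_{s'}P(s,s')^2)^{1/2}$. By Cauchy–Schwarz, a step from $s$ flips a spin in a given set of at most $\delta N$ spins with probability at most $b(s)$. Also

$$\mathsf E\,b(s_t)^2=\frac{\delta N}{(mN)^2}\sum_{s'}\deg_G(s')\phi(s')^2\le\frac{r\delta}{m^2}.$$

Let

$$B_t=\max_{0\le t'<t}\frac1{t-t'}\sum_{j=t'}^{t-1}b(s_j).$$

The maximal ergodic inequality for stationary sequences states that $\|B_t\|_2\le2\|b\|_2$. Hence $\mathsf EB_t\le2\sqrt{r\delta}/m$.

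Fix $t'$. Call step $j\to j+1$, with $j\ge t'$, *inward* if $d(s_{t'},s_j)\le\delta N$ and the step decreases this distance. Given the past, this has probability at most $b(s_j)$. Apply Azuma's inequality with a union bound over $t'\le t''<t$. With probability $1-o(1)$, uniformly in $G$, the number of inward steps between $t''$ and $t$ is always at most $B_t(t-t'')+N^{2/3}$.

Work on this event, and suppose $B_t\le1/4$. Take $t''$ to be the last time in $[t',t]$ at which the distance from $s_{t'}$ exceeds $\delta N$, or $t''=t'$ if there is no such time. We obtain

$$d(s_{t'},s_t)\ge\min\{\delta N,\,(1-2B_t)(t-t')\}-3N^{2/3}.$$

Since $\mathbb E_IT(t)=\sum_{t'}(1-d(s_{t'},s_t)/N)^K$ and $e^{-K\delta}=K^{-10}$, it follows that

$$\theta\,\mathbb E_IT(t)\le a\big(1+4B_t+K^{-8}+o(1)\big). \tag{15}$$

*Step 3: the cost of escaping.* Let $t>N$. The last $j$ steps flip at most $j$ spins, so $\mathbb P_I(T(t)\ge j)\ge(1-j/N)^K$ for $j\le N$. Thus $T(t)$ stochastically dominates $T_0=\lfloor NY\rfloor$, where $Y$ is the minimum of $K$ independent uniform variables on $[0,1]$.

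For large $N$ we have $\theta\,\mathbb ET_0\ge a(1-1/K)$. Since $KY$ is stochastically smaller than a standard exponential variable, $\mathbb Ee^{-\theta T_0}\ge1/(1+a)=z$. The function $T\mapsto e^{-\theta T}+\theta T$ is nondecreasing on $[0,\infty)$. Together with (15), these facts give

$$\mathbb E_Ie^{-\theta T(t)}\ge z-z^{-1}(4B_t+2/K).$$

This inequality is trivially true when $B_t>1/4$. Insert it in (14) for $N<t\le n$ and take expectations:

$$\frac{\mathsf E\mathcal A}n\ge caz-\frac c{z^2}\Big(\frac{8\sqrt{r\delta}}m+\frac3K\Big)-o(1).$$

Since $acz^2-caz=-c(1-z)^2$, (13) gives (11). ∎

Put $M(v)=\exp[-(\sqrt c-\sqrt v)_+^2]$.

**Corollary 4.** *Let $0<c\le L^2$. W.h.p., for all $v$ and $r$, every subgraph on $\{s:v(s)\le v\}$ with degrees at most $rN$ has largest eigenvalue at most*

$$N\max\big\{(1+1/L)M(v),\ L^{13}\sqrt{r/K}\big\}. \tag{16}$$

*Proof.* The case $v\ge c$ is trivial. Apply Proposition 3 to the finitely many values $z=j/\lceil L^4\rceil\in(0,1]$, and use the smallest one with $cz^2\ge v$. If $m>L^{13}\sqrt{r/K}$, then (11) gives

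$$\ln m\le\ln M(v)+2L^{-2}+4L^{10}\big(26L^{-25/2}+3/K\big)+2/K\le\ln M(v)+\ln(1+1/L).\qquad∎$$

### D. Ground State Energy

**Theorem 1.** *There is an absolute constant $K_0$ such that, for $K\ge K_0$, $0<c\le L^2$ and all $g>0$,*

$$\min\Big\{f\big(c,(1+\tfrac1L)g\big),-\frac{gL^{13}}{\sqrt K}\Big\}\le e(c,g)\le\min\Big\{f\big(c,(1-\tfrac1L)g\big),-\frac g{100(c+1)\sqrt K}\Big\}.$$

*In particular, $e(c,g)\to f(c,g)$ as $K\to\infty$ with $c$ and $g$ fixed.*

*Proof.* The upper bound is Proposition 2. The lower bound follows from Lemma 1(b), Corollary 4 with $r=1$, and the identity $f(c,g)=\min_{v\ge0}[v-gM(v)]$. ∎

The bounds remain informative as $g\to0$. Suppose $c\to\infty$ and $0<g\le(1-\varepsilon)c$. Since $f<0$, a minimizer in (3) satisfies $z^2\le(1-\varepsilon)e^{-c(1-z)^2}$. Hence $z^2\le e^{-\varepsilon^2c/4}$, and $f\sim-ge^{-c}$. For $c=\alpha L$ with $\alpha>0$ fixed, Theorem 1 therefore gives

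$$e(c,g)=-g\,K^{-\min\{\alpha,\,1/2\}+o_K(1)},\qquad 0<g\le(1-\varepsilon)c. \tag{17}$$

Section V shows that the change of exponent at $\alpha=1/2$ reflects a phase transition at finite $K$.

### E. Field-Driven Transition

The derivative in $z$ of the bracket in (3) has the sign of $\mathsf g(z)-g$, where

$$\mathsf g(z)=\frac z{1-z}\,e^{c(1-z)^2},\qquad (\ln\mathsf g)'=\frac{1-2cz(1-z)^2}{z(1-z)} .$$

The maximum of $z(1-z)^2$ is $4/27$, attained at $z=1/3$. For $c\le27/8$ the function $\mathsf g$ is thus strictly increasing, the minimizer is unique, and $f$ is differentiable in $g$. By concavity, any jumps of the magnetization then vanish as $K\to\infty$, locally uniformly in $g>0$.

For $c>27/8$ the function $\mathsf g$ rises, falls and rises again. There are two local minima for $g$ in an interval. The difference of their values is strictly monotone in $g$, and has opposite signs at the two ends of the interval. So there is exactly one field $g_*(c)$ with two global minimizers $z_-<z_+$. Put $m_\pm=e^{-c(1-z_\pm)^2}$. The line $g_*(c)$ ends at $c=27/8$ and $g=\mathsf g(1/3)=e^{3/2}/2$.

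**Theorem 2.** *Let $K\to\infty$ in either of the following regimes:*

*(i) $c>27/8$ is fixed, and $g_*$ and $m_\pm$ are as above;*

*(ii) $c\to\infty$ with $c/K$ bounded, $g_*=c-e(c,0)$, $m_-=0$ and $m_+=1$.*

*For every small $\varepsilon>0$ and all large $K$, there is a field in $[(1-\varepsilon)g_*,(1+\varepsilon)g_*]$ at which $-\partial_ge$ jumps from at most $m_-+\varepsilon$ to at least $m_+-\varepsilon$. W.h.p. the minimum spectral gap of $H$ over this interval is $e^{-\Omega(N)}$.*

*Proof.* By (6) at $g=0$, we have $e(c,0)=0$ in case (i), and $g_*/c$ is bounded away from zero in case (ii). Put $x=(v-e(c,0))/g_*$ and $h=g/g_*$. In the two cases define, respectively, the closed sets

$$\mathcal R=\{(x,m):x\ge0,\ 0\le m\le M(g_*x)\},\qquad \mathcal R=\{(x,m):x\ge0,\ 0\le m\le\mathbf 1_{x\ge1}\}.$$

Neither set depends on $K$.

W.h.p. every point $(x,\lambda(v))$ lies within $o_K(1)$ of $\mathcal R$. In case (i) this is Corollary 4. In case (ii), note that $\min_sv(s)=e(c,0)+o(1)$. Also, for each fixed $0<z<1$, (11) gives $\lambda(v)\le\max\{K^{-1/4},e^{-c(1-z)^2/2}\}$ whenever $v\le cz^2$.

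Next use (6), with $z=1$ in case (ii), and the trivial bound $e(c,g)\le e(c,0)$. W.h.p., uniformly for $1/2\le h\le2$,

$$\frac{E_0/N-e(c,0)}{g_*}\le\min_{\mathcal R}(x-hm)+o_K(1).$$

At $h=1$ the minimum is attained at exactly two points $P_\pm=(x_\pm,m_\pm)$, with $x_-<x_+$. Minimizers have $m\le m_-$ for $h<1$ and $m\ge m_+$ for $h>1$. By compactness there are $h_1<1<h_2$ within $\varepsilon$ of 1, and $\kappa>0$, such that the following holds w.h.p. for all large $K$:

(∗) If $h\in[h_1,h_2]$ and $\Phi_g(v)\le E_0/N+\kappa g_*$, then $(x,\lambda(v))$ is within $\varepsilon$ of $P_-$ or $P_+$. Only $P_-$ is possible at $h_1$, and only $P_+$ at $h_2$.

If $v$ minimizes $\Phi_g$, Lemma 1(b) gives

$$E_0(g')\le E_0(g)-N\lambda(v)(g'-g)+o(N).$$

So every $h\in[h_1,h_2]$ admits a supporting line of $e(c,\cdot)$ of slope $-m$, with $m\le m_-+\varepsilon$ or $m\ge m_+-\varepsilon$. The two alternatives define closed sets which cover the interval and contain $h_1$ and $h_2$, respectively. These sets must meet, and this proves the jump.

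For the gap, cut the cube at $\bar x=(x_-+x_+)/2$. By (∗) and Lemma 1(b,c), a fixed neighborhood of $\bar x$ has weight $e^{-\Omega(N)}$ throughout the interval. The set $\{x\le\bar x\}$ has weight $1-o(1)$ at $h_1$ and $o(1)$ at $h_2$. By continuity of $\psi$, its weight is exactly $1/2$ at some intermediate field. There, reverse the sign of $\psi$ on one side of the cut. The result is a unit vector orthogonal to $\psi$, with energy $E_0+e^{-\Omega(N)}$. ∎

In the satisfiable phase $e(c,0)=0$, so the line in case (ii) is $\Gamma\sim2^{1-K}\gamma$. Its height above the satisfiability threshold tends to $2\ln2$.

## V. SMALL Γ LIMIT

In this section $\varepsilon\in(0,1)$ is fixed, $K\ge K_0(\varepsilon)$, and

$$L/3\le c\le L^2,\qquad 0<g\le(1-\varepsilon)c,\qquad \rho_0=\max\{8e^{-c},\,L^3/K\}. \tag{18}$$

The constant $K_0$ does not depend on $g$, so the field may be arbitrarily weak.

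### A. Assignments with Many Free Spins

Join two assignments if their distance is at most $\delta N$. The *clusters* of a set are its connected components under this relation.

**Lemma 5.** *Fix $r\in[\rho_0,1]$ and put $k=\lceil2/r\rceil$. W.h.p. every cluster of $\{\rho\ge r\}$ is covered by fewer than $k$ balls of radius $\delta N$, and has diameter at most $3k\delta N$.*

*Proof.* In a cluster, choose a maximal set of points with mutual distances greater than $\delta N$. The balls of radius $\delta N$ around these points cover the cluster, and the points are connected by steps of length at most $3\delta N$.

It therefore suffices to exclude tuples $s_1,\dots,s_k$ in $\{\rho\ge r\}$ with mutual distances greater than $\delta N$, in which each point after the first is within $3\delta N$ of an earlier one. By the entropy bound on the volume of a ball, the cube contains at most $2^Nk!\exp(30kNL^2/K)$ tuples with this geometry.

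Fix one of them. A clause with distinct indices that is critical at two of the points contains at most two spins on which those points differ. The mean number of clauses critical both at $s_j$ and at another point of the tuple is thus at most

$$k\,cN\binom K2(1-\delta)^{K-2}+O(1)\le K^{-6}N .$$

Let $\mathcal B_j$ be the event that $s_j$ has at least $rN$ free spins after these shared clauses are deleted. It contains the event $\rho(s_j)\ge r$. The events $\mathcal B_j$ are independent of one another and of the shared clauses. With probability at least $e^{-K^{-6}N}$ there is no shared clause at $s_j$. By (4), the Chernoff bound and $r\ge8e^{-c}$,

$$\mathbb P(\mathcal B_j)\,e^{-K^{-6}N}\le\mathbb P(\rho(s_j)\ge r)\le e^{-rN}.$$

Since $r\ge L^3/K$ and $kr\ge2$, the expected number of tuples to be excluded is at most

$$k!\exp\big(N[\ln2-k(r-30L^2/K-K^{-6})]\big)\le k!\,(2/e)^N.\qquad∎$$

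### B. Flips That Violate Clauses

Write $|C\cap D|$ for the number of spins of the clause $C$ that lie in a set $D$.

**Lemma 6.** *(a) W.h.p., for all assignments $s$ and all sets of spins $D$,*

$$\sum_{C\text{ critical at }s}(1+|C\cap D|)\le22c\max\{N,K|D|\}.$$

*(b) Assign a set of spins $D(y)$ to each assignment $y$. Let $\mathcal E$ be a set of edges of the cube, each oriented as $(s,y)$ with $y=s^i$, where $i\in D(y)$ and $i$ is blocked at $s$. For each edge choose a blocking clause $C$, and put $\ell=|C\cap D(y)|$. Suppose that, for every $s$, the sum of $\ell$ over the edges leaving $s$ is at most $\Lambda N$. Then the symmetric adjacency operator $X_{\mathcal E}$ of these edges satisfies*

$$KV-gX_{\mathcal E}\ge-g^2\Lambda N/K .$$

*Proof.* (a) Put $\theta=N/\max\{N,K|D|\}$. For independent uniform indices,

$$\mathbb Ee^{\theta(1+|C\cap D|)}\le e\cdot\exp\big((e^\theta-1)K|D|/N\big)\le e^3.$$

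The Poisson sum $\Sigma$ in the statement therefore has $\mathbb Ee^{\theta\Sigma}\le\exp((e^3-1)cN+O(1))\le e^{20cN}$. Hence $\mathbb P(\theta\Sigma>22cN)\le e^{-2N}$. Take a union bound over the $4^N$ pairs $(s,D)$.

(b) The chosen clause is violated at $y$, and each pair $(y,C)$ is used by at most $\ell$ edges. For a real unit vector $\phi$,

$$\langle X_{\mathcal E}\rangle\le2\Big(\sum_{\mathcal E}\ell\,\phi(s)^2\Big)^{1/2}\Big(\sum_{\mathcal E}\frac{\phi(y)^2}\ell\Big)^{1/2}\le2\sqrt{\Lambda N\langle V\rangle}.$$

Now minimize $K\langle V\rangle-2g\sqrt{\Lambda N\langle V\rangle}$ over $\langle V\rangle$. ∎

Different edges leaving $s$ use different critical clauses, so part (a) can be used to check the hypothesis of part (b).

### C. Energies of the Two Phases

**Lemma 7.** *W.h.p., for all $r\in[\rho_0,1]$,*

$$E(\{\rho_0\le\rho\le r\})\ge-gN\Big(9\sqrt{rL/K}+440L^5/K\Big)-o(N).$$

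*Proof.* The operator $H$ has no matrix elements between different clusters of $\{\rho\ge\rho_0\}$. By Lemma 5 each cluster is covered by at most $K$ balls of radius $\delta N$. By Lemma 1(a) it suffices to treat the part of our set that lies in one ball of radius $2\delta N$.

Let $D(s)$ be the set of spins on which $s$ differs from the center of the ball. Orient each edge $(s,y=s^i)$ away from the center.

First take the edges for which $i$ is free at $s$. At most $rN$ of them leave any point, and at most $2\delta N$ enter any point. By Cauchy–Schwarz, their adjacency operator has norm at most $2N\sqrt{2r\delta}\le9N\sqrt{rL/K}$.

For the remaining edges, $\ell=1+|C\cap D(s)|$. Lemma 6 applies with $\Lambda=44cK\delta=440cL$. Finally use $g\le c\le L^2$. ∎

**Lemma 8.** *If in addition $c\ge L/2$, then w.h.p.*

$$E(\{\rho\le3\rho_0\})\ge-gN\big(70c^2\rho_0+K^{-3/5}\big)-o(N).$$

*Proof.* We first check that $\Phi_g(v)\ge0$ for $v\ge K^{-1/3}$, using Corollary 4 with $r=1$.

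1. If $v\le c/400$, then $M(v)\le K^{-0.45}$. So $g\lambda(v)\le2L^2K^{-0.45}\le v$.
2. If $c/400\le v\le(1-\varepsilon)c$, then $M(v)\le e^{-\varepsilon^2c/4}$. So $\lambda(v)\le1/400$ and $g\lambda(v)\le v$.
3. If $v\ge(1-\varepsilon)c$, then $g\lambda(v)\le g\le v$.

Split the set at $v=\frac32K^{-1/3}$. By Lemma 1(a,b) and (5), it remains to treat $\{\rho\le3\rho_0,\ v\le2K^{-1/3}\}$. We divide its edges by the status of the flipped spin at the two ends.

*Free at both ends.* These edges form a graph with degrees, and hence norm, at most $3\rho_0N$.

*Blocked at both ends.* At each end the spin belongs to a violated clause. The degrees are thus at most $KV\le2K^{-1/3}N$. Corollary 4 with $v=r=2K^{-1/3}$ bounds the norm by $(2e^{-c}+K^{-3/5})N$.

*Blocked at $s$ and free at $y=s^i$.* Apply Lemma 6(b) with $D(y)=U(y)$. Let $C$ be the chosen clause, and let $j\ne i$ be a spin of $C$ that is free at $y$ but blocked at $s$ by a clause $C'$. Then $C'\ne C$, since $C$ blocks only $i$. Also $C'$ contains $i$, since otherwise it would block $j$ at $y$. So $C$ and $C'$ share two spins.

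Apart from $o(N)$ clauses we therefore have $\ell\le1+|C\cap U(s)|$, and always $\ell\le K$. By Lemma 6(a) we may take $\Lambda=67cK\rho_0$. These edges and the term $KV$ together contribute at least $-67c^2\rho_0\,gN$.

Adding the three contributions proves the lemma. ∎

### D. The Transition

Put

$$c_-=\tfrac12L-\ln L,\qquad c_+=\tfrac12L+4\ln L,\qquad \mathcal L=\{\rho\le2\rho_0\},\qquad \mathcal G=\{\rho\ge L^{-6}\}.$$

We call $\mathcal L$ the liquid and $\mathcal G$ the glass.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $K_0$ such that the following holds for $K\ge K_0$. If $L/3\le c\le L^2$ and $0<g\le(1-\varepsilon)c$, then w.h.p.:*

*(a) The set $\mathcal G$ splits into clusters of diameter at most $70L^7N/K$, at mutual distances greater than $10LN/K$.*

*(b) The ground state has weight $e^{-\Omega(N)}$ outside $\mathcal L\cup\mathcal G$.*

*(c) If $c\le c_-$, it has weight $e^{-\Omega(N)}$ outside $\mathcal L$. If $c\ge c_+$, it has weight $e^{-\Omega(N)}$ outside $\mathcal G$.*

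*Moreover, for every $0<g\le(1-\varepsilon)L/2$ there is $c_*\in[c_-,c_+]$ at which the two phases coexist:*

$$-\partial_\mu e(c_*,g,0^-)\le\frac{16L}{\sqrt K},\qquad-\partial_\mu e(c_*,g,0^+)\ge\frac1{L^6}. \tag{19}$$

*Proof.* Part (a) is Lemma 5 with $r=L^{-6}$.

For (b), Lemma 7 and (7) give

$$E(\{\rho_0\le\rho\le2L^{-6}\})\ge-\frac{14gN}{L^{5/2}\sqrt K},\qquad E_0\le-\frac{gN}{200L^2\sqrt K}.$$

The first bound exceeds the second by $\Omega(N)$. Apply Lemma 1(c).

If $c\le c_-$, then $e^{-c}\ge L/\sqrt K$. Lemma 7 with $r=1$ and (6) with $z=0$ give

$$E(\{\rho\ge\rho_0\})\ge-\frac{10\sqrt L\,gN}{\sqrt K},\qquad E_0\le-\frac{L\,gN}{2\sqrt K}.$$

Lemma 1(c) proves the first half of (c).

If $c\ge c_+$, then $c^3e^{-c}\sqrt K\le c_+^3L^{-4}\le1/L$. Hence

$$70c^2\rho_0+K^{-3/5}=\frac{o_K(1)}{c\sqrt K}.$$

By Lemma 8 and (7), $E(\{\rho\le3\rho_0\})\ge E_0+\Omega(N)$. So $\mathcal L$ has weight $e^{-\Omega(N)}$. Together with (b), this proves the second half of (c).

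For (19), fix $g$ and apply (b) and (c), with $\varepsilon/2$ in place of $\varepsilon$, to each $c\in[c_-,c_+]$. On this interval $2\rho_0\le16L/\sqrt K$. By (5), no edge joins $\mathcal L$ to $\mathcal G$. By (b), one of these sets has weight at least $1/3$, and the normalized restriction of $\psi$ to it has energy $E_0+o(N)$.

Use this restriction as a trial state for $H-\mu R$. Pass to the limit along typical formulas, using concentration of the ground state energy. We obtain a number $r\in[0,1]$, independent of $\mu$, such that

$$e(c,g,\mu)\le e(c,g,0)-r\mu\qquad\text{for all }\mu,$$

with $r\le16L/\sqrt K$ or $r\ge L^{-6}$. Since $e$ is continuous, each alternative holds on a closed set of values of $c$. The two sets cover $[c_-,c_+]$. By (c) they contain $c_-$ and $c_+$, respectively. They therefore meet at some $c_*$, and concavity in $\mu$ gives (19). ∎

*Remark.* Thermal fluctuations do not produce this phase. By (4), w.h.p. $|\mathcal G|\le2^Ne^{-N/(2L^6)}$. The number of solutions at these densities is at least $2^Ne^{-2cN/K}$ [8]. The classical Gibbs measure thus gives $\mathcal G$ exponentially small weight at every temperature. For $c_+\le c\le L^2$, an arbitrarily weak fixed transverse field gives it almost all the weight.

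## VI. CONCLUSION

For large $K$ we have located two first-order boundaries in the ground state of random $K$-SAT. The field-driven boundary begins, as $K\to\infty$, at $\gamma=(27/8)2^K/K$. It approaches $\Gamma=2^{1-K}\gamma$ at higher satisfiable densities and continues into the unsatisfiable phase. The other boundary lies at $\gamma\sim2^K\ln K/(2K)$. It extends from $\Gamma=0^+$ to $\Gamma\sim\ln K/K$, where to leading order it meets the first.

A first-order line reaching the classical axis, as proposed in [3], therefore exists at large $K$. Its position is fixed by a competition of kinetic energies, and lies far below the satisfiability threshold. In particular, the limits of weak field and of low temperature are qualitatively different.

Several questions remain open. Our constants $K_0$ are very large, and the method says nothing about $K=3$. We have not shown that $c_*$ is unique within its window, and we have not excluded further transitions inside either phase. The words "liquid" and "glass" refer only to the properties in Theorem 3; we make no claim about replica symmetry. Finally, the small gap in Theorem 2 obstructs adiabatic following of the ground state, but it is not by itself a lower bound on the time that an arbitrary annealing schedule needs to find a solution.

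## APPENDIX

We prove that $\mathbb EZ^2=O(1)$ for the weights (9) and (10). For independent uniform assignments $s,s'$,

$$\mathbb EZ^2=\mathbb E_{s,s'}e^{N\Delta},\qquad \Delta=\gamma\big(\mathbb E_C[w(C,s)w(C,s')]-1\big).$$

If $q$ is the average of $n$ independent uniform signs, a Gaussian linearization and $\cosh t\le e^{t^2/2}$ give $\mathbb Ee^{0.3nq^2}\le0.4^{-1/2}$.

For (9), let $q=N^{-1}\sum_is_is_i'$. Averaging over the signs of the clause and using $c(1-z^2)^2\le K/4$, we get

$$\Delta=\gamma\tau^2\sum_{|A|\ge2}q^{|A|}\le\gamma\tau^22^Kq^2\le0.3q^2 .$$

Thus $\mathbb EZ^2\le0.4^{-1/2}$.

For (10), let $q_1$ and $q_0$ be the averages of $s_is_i'$ over $F$ and over its complement. Put $Q^2=\varphi q_1^2+(1-\varphi)q_0^2$. Let $\xi_j=\mathbf 1[i_j\in F]$; these are independent Bernoulli variables of mean $\varphi$. The Fourier coefficients of $\beta$ are

$$\hat\beta(A)=2^{-K}\Big(1+\sum_j\epsilon_j\xi_j\Big),$$

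where $\epsilon_j=-1$ for $j\in A$ and $\epsilon_j=1$ otherwise. The weight $w$ has mean one and no linear terms, and $\hat w(A)^2\le5\hat\beta(A)^2$ for $|A|\ge2$. Hence

$$\Delta\le5\gamma\sum_{|A|\ge2}\mathbb E_\xi\Big[\hat\beta(A)^2\prod_{j\in A}|q_{\xi_j}|\Big].$$

Choose two distinct positions $j_1,j_2\in A$, and keep only their factors in the product. These have joint mean at most $Q^2$. Since $|1-\xi_{j_1}-\xi_{j_2}|\le1$,

$$4^K\hat\beta(A)^2\le2+2\Big(\sum_{j\ne j_1,j_2}\epsilon_j\xi_j\Big)^2 .$$

The right side is independent of the two factors kept. Its mean is at most $2+2K\varphi+2\varphi^2(K-2|A|+2)^2$. The average of $(K-2|A|+2)^2$ over all subsets $A$ is $K+4$. Therefore

$$\Delta\le\frac{5c}K\big(2+2K\varphi+2\varphi^2(K+4)\big)Q^2\le\Big(\frac{10c}K+20c\varphi\Big)Q^2\le0.3Q^2,$$

where we used $c\le K/100$ and $c\varphi\le1/100$. Since $q_0$ and $q_1$ are independent, $\mathbb EZ^2\le2.5$. ∎
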